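# Attainable rates for the semiparametric estimation of shifts on compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract** A fixed number of shifted copies of a template on a compact connected Lie group $G$ are observed in white noise of level $\epsilon\to0$. Rough templates can be registered at rates faster than $\epsilon$, and we ask how much faster. For every $G$ and every Sobolev index $0\le s<1$, we give a necessary and sufficient condition for a rate to be attained at some template of smoothness $s$, when the template is known only through its autocorrelation. The same condition governs estimators built from the cross-correlations of the images. On tori, the attainable rates are those of the problem with a known template, and for $s=0$ they include exponentially fast ones. On every non-Abelian group there is a strictly slower, polynomial barrier. For $s=0$ it is $\epsilon^4$ on $\mathrm{SO}(3)$ and $\epsilon^{(n+1)/(n-1)}$ on $\mathrm{SU}(n)$, $n\ge3$. We obtain the corresponding classification for isotropic Gaussian templates on spheres of dimension at least two.

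**Keywords** Image registration · Compact Lie group · Non-regular estimation · Cross-correlation · Weyl dimension formula

**Mathematics Subject Classification** Primary 62G20 · Secondary 62C20, 43A77

## 1 Introduction

The accuracy with which images can be aligned depends on their fine detail. A small displacement changes a rough image much more than a smooth one, so roughness helps. Without a reference template, however, the detail must itself be recognized in the noise. We show that the balance between these two effects depends on the group of displacements.

Let $G$ be a compact connected Lie group of dimension $p\ge1$ with identity $e$, and let $J\ge2$. We work in the model of Bigot, Loubes and Vimond [5],

$$dY_j(g)=f(h_j^{-1}g)\,dg+\epsilon\,dW_j(g),\qquad j=1,\dots,J.\tag{1.1}$$

The template $f$ is real and square integrable, and the $W_j$ are independent white noises. The shifts $h=(h_1,\dots,h_J)$ lie in $\mathcal A_0=\{h\in G^J:h_1=e\}$.

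Extending work on curves [7,19], the authors of [5] minimize a Fourier matching criterion and prove asymptotic normality at rate $\epsilon$ for sufficiently smooth templates. They point out a difference between Abelian and non-Abelian groups: in the second case, the limiting covariance depends on $h$. This dependence enters through the differential of the exponential chart. It disappears when the chart is centred at $h$, as their formula (4.12) shows. One is led to ask whether commutativity has an effect that no choice of coordinates can remove. *Are there rates of registration that are possible on a torus but impossible, whatever the template, on a non-Abelian group?*

This question lies outside regular efficiency theory, which has been extended to manifolds in [18]. For a known signal, rates faster than $\epsilon$ are classical [11], and exponential accuracy is familiar from nonlinear modulation [17]. Accuracy at all noise levels under one energy constraint is studied in [14,16]. For an unknown template, Arias-Castro and Zheng [3, Sect. 6.5] suggest that the usual rate is suboptimal in the presence of discontinuities. Translations of Gaussian signals and images are treated in [1,13], and the cost of learning a high-dimensional template under a finite group in [20]. We know of no earlier result that separates Abelian from non-Abelian groups by their attainable rates.

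Our main result describes all these rates. We regard a template as unknown when only its autocorrelation is available. This function determines the population criterion of [5]. We attach to $G$ an integer $m$, which measures how slowly the dimensions of its irreducible representations can grow and which vanishes exactly for tori. Fix $J$ and $0\le s<1$. Then the rate $\epsilon^t$, $t>0$, is attained at some template of Sobolev smoothness $s$ if and only if

$$t<\gamma(m,s)=\max\Big\{\frac{4}{m+4s},\ \frac{m+2}{m+2s}\Big\},\tag{1.2}$$

where $\gamma(0,0)=\infty$. Theorem 5.1 gives an exact summability test for arbitrary rates. With a known template, every group behaves as if $m=0$, so the effect is purely semiparametric. For estimators based on cross-correlations, including that of [5] with any set of frequencies, the barrier holds at each individual template.

Section 2 sets up the problem. Section 3 gives the lower bounds, and Sect. 4 constructs the estimators. The classification is stated and discussed in Sect. 5, and Sect. 6 treats spherical images. Proofs are collected in the Appendix.

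## 2 Shifts of an unknown template

### 2.1 Fourier analysis and the growth of representations

We refer to [6] for representation theory. Give the Lie algebra $\mathcal G$ an $\mathrm{Ad}$-invariant inner product, and let $\mathrm{dist}$ be the associated bi-invariant distance. Write $\tau_hf(g)=f(h^{-1}g)$ and $D_u=\frac{d}{dt}\tau_{\exp tu}|_{t=0}$.

An irreducible complex representation $\pi$ has dimension $d_\pi$ and highest weight $\lambda_\pi$. We view weights as vectors in the Lie algebra of a maximal torus. Let $H_\pi$ be the space of real functions in the complex span of the coefficients of $\pi$ and $\bar\pi$, and let $P_\pi$ be the projection onto it. In sums, each pair $\{\pi,\bar\pi\}$ is counted once. The real space $\mathbb L^2(G)$ is the orthogonal sum of the $H_\pi$, and:

- $H_\pi$ is an orthogonal sum of $N_\pi\ge d_\pi/2$ copies of one real irreducible representation;
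- its complexification is a sum of at most $2d_\pi$ copies of $\pi$ or $\bar\pi$;
- on $H_\pi$, the operator $D_u$ is antisymmetric and has norm at most $|\lambda_\pi||u|$.

The Sobolev class of order $s$ is

$$\mathcal F_s=\Big\{f:\ \sum_\pi(1+|\lambda_\pi|)^{2s}\|P_\pi f\|^2<\infty\Big\}.$$

If $f\in\mathcal F_1$, then $h\mapsto\tau_hf$ is Lipschitz and no rate faster than $\epsilon$ is possible. We therefore assume $0\le s<1$ throughout.

**Definition 2.1** For a compact simple Lie algebra $\mathfrak s$, let $m(\mathfrak s)$ be the minimum, over its fundamental weights $\omega$, of the number of positive roots not orthogonal to $\omega$. The *index* $m=m(G)$ is the largest $m(\mathfrak s)$ over the simple ideals of $\mathcal G$. For a torus, $m=0$.

**Lemma 2.1** *There are constants $c,C>0$ such that:*

*(i) For some unit vector $X\in\mathcal G$, the numbers $\ell_\pi=\max(1,\|D_X|_{H_\pi}\|)$ satisfy $d_\pi\ge c\,\ell_\pi^m$ for all $\pi$.*

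*(ii) There are nonzero highest weights $\omega_1,\dots,\omega_p$, not necessarily distinct, and a basis $X_1,\dots,X_p$ of $\mathcal G$ with $X_k$ conjugate to $\omega_k/|\omega_k|$, such that the representation of highest weight $n\omega_k$ has dimension at most $Cn^m$ for all $n\ge1$.*

### 2.2 Autocorrelations and correlation estimators

The autocorrelation of $f$ is $\phi_f(g)=\langle f,\tau_gf\rangle$. Put $[f]=\{f':\phi_{f'}=\phi_f\}$. On a torus, this class consists of the templates with the same Fourier moduli as $f$. All members of $[f]$ have the same distances $\|\tau_gf-\tau_hf\|$, so they are equally easy to register when they are known.

**Definition 2.2** A *correlation estimator* depends on the data only through the functions

$$g\mapsto\langle P_\pi Y_j,\tau_gP_\pi Y_k\rangle,\qquad 1\le j,k\le J,\quad \pi\text{ irreducible}.$$

For a projection $P$ onto a finite sum of the $H_\pi$, the matching estimator of [5] minimizes

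$$\sum_{j=1}^J\Big\|\tau_{g_j}^{-1}PY_j-\frac1J\sum_{k=1}^J\tau_{g_k}^{-1}PY_k\Big\|^2,\qquad g\in\mathcal A_0.\tag{2.1}$$

Minimizers are always selected as measurable functions of the criterion. Expanding the squares shows that this is a correlation estimator. So are phase correlation, the weighted correlation methods of [13], and synchronization procedures based on pairwise correlations.

**Lemma 2.2** *One has $f'\in[f]$ if and only if $f'=Uf$ for an orthogonal operator $U$ commuting with every $\tau_g$. For given $h$ and $\epsilon$, the law of a correlation estimator depends on $f$ only through $\phi_f$.*

### 2.3 Rates

A *rate* is a continuous, strictly increasing function $r$ on an interval $[0,\epsilon_*]$, with $r(0)=0$. For large integers $q$, define $\epsilon_q$ by $r(\epsilon_q)=2^{-q}$. Thus $\epsilon_q$ is the noise level at which $q$ binary digits of the shifts are required. Write $\Delta=\max_j\mathrm{dist}(\hat h_j,h_j)$. Estimators may depend on $\epsilon$, and $J$ is fixed unless stated otherwise.

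**Definition 2.3** The rate $r$ is *attained at $f$* if some estimator satisfies

$$\lim_{K\to\infty}\ \limsup_{\epsilon\to0}\ \sup_{f'\in[f],\,h\in\mathcal A_0}\mathbb P_{f',h}\big(\Delta>Kr(\epsilon)\big)=0.$$

It is *attained with $f$ known* if this holds with $[f]$ replaced by $\{f\}$.

For an integer $m\ge0$, set

$$\alpha=2s+\frac m2,\qquad\beta=1+\frac m2,\qquad\theta=\frac2{\gamma(m,s)}=\min\Big\{\alpha,\ 1+\frac{\alpha-1}\beta\Big\}\in[0,2).$$

We call $(m,s)$ *critical* if it equals $(1,\frac14)$ or $(2,0)$. Equivalently, $\theta=1$ and $\beta>1$.

**Definition 2.4** The rate $r$ satisfies *condition $T(m,s)$* if

$$\sum_q2^{\theta q}\epsilon_q^2<\infty\quad\text{when $(m,s)$ is not critical},$$

$$\sum_k\ \max_{\beta^k\le q<\beta^{k+1}}2^q\epsilon_q^2<\infty\quad\text{when $(m,s)$ is critical}.$$

Both sums run over large indices.

## 3 Lower bounds

The energy of $f$ in $H_\pi$ can be divided equally among $N_\pi$ invariant subspaces. Changing the signs of the pieces does not change $\phi_f$. If each piece lies below the noise level, random signs hide most of the information about the shift. Random signs are a standard device in signal detection [12]. Here their number is forced by the dimension of $\pi$, much as large dimensions force mixing in quasirandom groups [8].

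**Proposition 3.1** *Let $f\in\mathbb L^2(G)$ and $a_\pi=\|P_\pi f\|^2$. There is a prior on $[f]$ with the following property. If $Q_g$ is the marginal law of the data for $h=(e,g,e,\dots,e)$, then for every $R>0$ the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(Q_{\exp(X/R)},Q_e)\le16\sum_\pi\min\Big(1,\frac{\ell_\pi^2}{R^2}\Big)\min\Big(\frac{a_\pi}{\epsilon^2},\frac{Ja_\pi^2}{\epsilon^4d_\pi}\Big).\tag{3.1}$$

This bound leads to the function

$$E(\ell,R)=\max(x^2,\,x\ell^{m/2}),\qquad x=\max(1,R/\ell).\tag{3.2}$$

Up to constants, $E(\ell,R)$ is the least signal-to-noise ratio with which frequency $\ell$ can give precision $1/R$. The same function will appear in the upper bound.

**Proposition 3.2** *Let $f\in\mathcal F_s$. A rate attained at $f$ satisfies $T(m(G),s)$. A rate attained with $f$ known satisfies $T(0,s)$.*

There is also a bound for every noise level and every number of images.

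**Proposition 3.3** *Let $G$ be non-Abelian. There is $c>0$, depending only on $G$ and its metric, such that for all $J\ge2$, $0<\epsilon\le1$ and $\|f\|\le1$, every estimator satisfies*

$$\sup_{f'\in[f],\,h\in\mathcal A_0}\mathbb P_{f',h}\Big(\Delta>c\,J^{-1/m}\epsilon^{\gamma(m,0)}\Big)\ge\frac14.$$

For a correlation estimator, Lemma 2.2 allows the supremum over $f'$ to be dropped.

## 4 A multiscale estimator

### 4.1 The initial estimate

**Lemma 4.1** *A minimizer $\hat h$ of (2.1) satisfies*

$$\max_j\|\tau_{\hat h_j}Pf-\tau_{h_j}Pf\|^2\le8\epsilon^2\sum_j\|PW_j\|^2.\tag{4.1}$$

*If $P$ is fixed and $Pf$ has trivial stabilizer in $G$, then $\Delta=O_{\mathbb P}(\epsilon)$ uniformly in $h$.*

### 4.2 Refinement at one frequency

**Definition 4.1** Fix $A\ge1$. A *probe of frequency $\ell\ge1$* consists of:

- a finite-dimensional invariant subspace $V$ on which $\|D_u\|\le A\ell|u|$;
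- antisymmetric operators $B_1,\dots,B_p$ on $V$, of norm at most $A$ and rank at most $A\ell^m$.

A template $f$ *responds with energy $a>0$* if its projection $v=P_Vf$ satisfies

$$\|v\|^2\le Aa,\qquad\max_k|\langle v,B_kD_uv\rangle|\ge a\ell|u|/A\quad\text{for all }u\in\mathcal G.$$

To refine an estimate of $h_j$, $j\ge2$, we minimize

$$\Xi(g)=\max_k|\langle P_VY_1,B_k\tau_g^{-1}P_VY_j\rangle|$$

over the closed ball of radius $\kappa/\ell$ around that estimate, where $\kappa=1/(2A^5)$.

**Proposition 4.1** *Suppose that $f$ responds with energy $a$, and let $R>0$. Outside an event of probability at most $C\epsilon^2E(\ell,R)/a$, every minimizer of $\Xi$ over any closed ball of radius $\kappa/\ell$ containing $h_j$ lies within $1/R$ of $h_j$. The constant $C$ depends only on $A$ and $p$.*

*If $Y_1$ is replaced by $f$, this holds with $m=0$ in (3.2), whatever the ranks of the $B_k$.*

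### 4.3 Combining the frequencies

We pass from low to high frequencies, as in frequency marching [4,15]. If $(m,s)$ is not critical, put $\ell_i=2^i$, with $k(q)=q$ for $\alpha\le1$ and $k(q)=\lceil q/\beta\rceil$ for $\alpha>1$. If it is critical, put $\ell_i=\lceil2^{\beta^i}\rceil$ and $k(q)=\lfloor\log_\beta q\rfloor$.

Suppose that we are given a projection $P_0$ as in (2.1) and, for all large $i$, probes of frequency $\ell_i$ with a common constant $A$. For $\epsilon_{q+1}<\epsilon\le\epsilon_q$, the estimator is defined as follows.

1. Minimize (2.1) with $P=P_0$.
2. Let $i_0$ be the largest $i\le k(q)$ with $\ell_i\le\epsilon^{-1/2}$.
3. Refine each $\hat h_j$, $j\geq 2$, with the probes $i_0,i_0+1,\dots,k(q)$ in turn.

**Proposition 4.2** *Suppose that $\theta>0$ and that $r$ satisfies $T(m,s)$. There are $a_i>0$ with $\sum_i\ell_i^{2s}a_i<\infty$ such that the following holds. If $P_0f$ has trivial stabilizer, and $f$ responds to probe $i$ with energy $a_i$ for all large $i$, then*

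$$\sup_h\mathbb P_{f,h}\big(\Delta>2r(\epsilon)\big)\to0.$$

We construct the probes from highest weight vectors in the representations of Lemma 2.1(ii). A separate argument for $\theta=0$ then gives the converse of Proposition 3.2.

**Proposition 4.3** *A rate satisfying $T(m(G),s)$ is attained by a correlation estimator at some $f\in\mathcal F_s$. A rate satisfying $T(0,s)$ is attained with $f$ known for some $f\in\mathcal F_s$.*

## 5 The attainable rates

Propositions 3.2 and 4.3, together with Lemma 2.2, give the main result.

**Theorem 5.1** *Let $G$ be a compact connected Lie group of positive dimension. Fix $J\ge2$ and $0\le s<1$. For a rate $r$, the following are equivalent.*

*(a) The rate $r$ is attained at some $f\in\mathcal F_s$.*

*(b) For some $f\in\mathcal F_s$, a correlation estimator satisfies $\Delta=O_{\mathbb P}(r(\epsilon))$ uniformly in $h$.*

*(c) The rate $r$ satisfies $T(m(G),s)$.*

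*Moreover, $r$ is attained with $f$ known, for some $f\in\mathcal F_s$, if and only if it satisfies $T(0,s)$.*

The last assertion serves as a benchmark, and its case $s=0$ rests on classical ideas from communication theory.

Taking $r(\epsilon)=\epsilon^t$ gives (1.2). If $\theta>0$ and $(m,s)$ is not critical, the rate $\epsilon^\gamma\log^b(1/\epsilon)$ has $2^{\theta q}\epsilon_q^2\asymp q^{-b\theta}$. It is therefore attainable exactly when $b>\gamma/2$.

**Table 1** The index and the limiting exponent

| $G$ | $m$ | $\gamma(m,0)$ | $\gamma(m,\frac12)$ |
|---|---|---|---|
| Torus | $0$ | $\infty$ | $2$ |
| $\mathrm{SU}(2),\ \mathrm{SO}(3),\ \mathrm{SO}(4)$ | $1$ | $4$ | $3/2$ |
| $\mathrm{SU}(n)$, $n\ge3$ | $n-1$ | $(n+1)/(n-1)$ | $(n+1)/n$ |
| $\mathrm{SO}(n)$, $n=5$ or $n\ge7$ | $n-2$ | $n/(n-2)$ | $n/(n-1)$ |
| $G_2,F_4,E_6,E_7,E_8$ | $5,15,16,27,57$ | $1+2/m$ | $(m+2)/(m+1)$ |

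### 5.1 Abelian groups

On a torus, for $s=0$, the condition is $\sum_q\epsilon_q^2<\infty$. For example,

$$r(\epsilon)=\exp\big(-\epsilon^{-2}\log^{-b}(1/\epsilon)\big)$$

is attainable exactly when $b>1$. The proof shows that the criterion (2.1) itself, with suitable sparse sets of frequencies, attains every such rate.

### 5.2 The groups SO(3) and SU(3)

Take $s=0$ again. On $\mathrm{SO}(3)$, the rate $\epsilon^4\log^b(1/\epsilon)$ is attainable exactly when $b>2$. In particular, no square integrable template allows a correlation estimator to reach $\epsilon^4$ uniformly in the shifts.

The group $\mathrm{SU}(3)$ is critical. All frequencies between $\sqrt R$ and $R$ give precision $1/R$ at the same cost, so one frequency can serve a long range of noise levels. As a result, $\epsilon^2(\log\log(1/\epsilon))^b$ is attainable exactly when $b>1$.

### 5.3 A statistical characterization of commutativity

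For $m\ge1$ and $s<1$ one has $\gamma(m,s)<\gamma(0,s)$. This answers the question of the introduction.

**Corollary 5.1** *Fix $J\ge2$ and $0\le s<1$. The group $G$ is Abelian if and only if every rate attained with some known template in $\mathcal F_s$ is also attained, in the sense of Definition 2.3, at some template in $\mathcal F_s$.*

The positive statements concern the most favourable templates. Our examples are lacunary, and their estimators use the location of the spectrum. For a particular template, ignorance may be costly even on a torus. The negative statements concern every template, but they do not cover estimators that use prior information beyond $\phi_f$, such as the presence of sharp edges.

## 6 An extension to spherical images

Let $G=\mathrm{SO}(n+1)$ act on $\mathbb S^n$, $n\ge2$, and consider (1.1) with images defined on the sphere. The case $n=2$ is the model of [5, Sect. 7.2]. Let $H_\ell$ be the space of real spherical harmonics of degree $\ell$, of dimension $d_\ell\asymp\ell^{n-1}$.

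An *isotropic Gaussian template of smoothness $s$* is independent of the noise and has independent components

$$P_\ell f\sim N\big(0,\sigma_\ell^2d_\ell^{-1}I_{H_\ell}\big),\qquad\sum_\ell(1+\ell)^{2s}\sigma_\ell^2<\infty.$$

Estimators may use the power spectrum $(\sigma_\ell^2)$ but not the realization of $f$.

**Theorem 6.1** *Fix $n\ge2$, $J\ge2$, $0\le s<1$ and a rate $r$. There exist an isotropic Gaussian template of smoothness $s$ and an estimator with $\Delta=O_{\mathbb P}(r(\epsilon))$, uniformly in $h$ under the joint law of template and noise, if and only if $r$ satisfies $T(n-1,s)$. In that case the estimator can be chosen to attain the rate for almost every realization of the template.*

For $s=0$, the barrier on $\mathbb S^2$ is thus again $\epsilon^4$.

## Appendix

Constants $c,C>0$ may change from line to line. They never depend on $\epsilon$, on $q$ or on a frequency.

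*Proof of Lemma 2.1* Weyl's formula reads

$$d_\pi=\prod_{\nu>0}\Big(1+\frac{\langle\lambda_\pi,\nu\rangle}{\langle\rho,\nu\rangle}\Big),$$

where $\nu$ runs over the positive roots and $\rho$ is half their sum. Every factor is at least one.

Part (i) is trivial for a torus. Otherwise, take $X$ in a simple ideal $\mathfrak s$ with $m(\mathfrak s)=m$. Expand the $\mathfrak s$-component of $\lambda_\pi$ in fundamental weights. Let $n$ be the largest coefficient and $\omega$ the corresponding weight. Then $\ell_\pi\le C(1+n)$. At least $m$ positive roots are not orthogonal to $\omega$, and each contributes a factor at least $c(1+n)$.

For (ii), choose in each simple ideal a minimizing fundamental weight, and a positive multiple $\omega$ of it in the root lattice. Then $n\omega$ is a highest weight of $G$, with dimension $O(n^{m(\mathfrak s)})$. By simplicity, the conjugates of $\omega$ span $\mathfrak s$. The centre of $\mathcal G$ is spanned by weights of one-dimensional representations. Extract a basis from these vectors and normalize it. □

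*Proof of Lemma 2.2* If $f'=Uf$, then clearly $\phi_{f'}=\phi_f$. Conversely, $P_\pi$ is an integral of the $\tau_g$ against a fixed function, so $\phi_{f'}=\phi_f$ implies $\phi_{P_\pi f'}=\phi_{P_\pi f}$. The map $\tau_gP_\pi f\mapsto\tau_gP_\pi f'$ then extends to an equivariant isometry between two invariant subspaces of $H_\pi$. Their orthogonal complements contain equally many copies of the same irreducible representation, so the isometry extends to $H_\pi$. Taking the direct sum gives $U$.

Finally, $(UY_j)_j$ follows model (1.1) with parameters $(f',h)$, and it has the same correlation functions as $(Y_j)_j$. □

*Proof of Proposition 3.1* Let $M_x=\frac12N(x,I)+\frac12N(-x,I)$. We claim that, for $|x|=|y|$,

$$\mathrm{KL}(M_y,M_x)\le2\min(1,|x|^2)\,|x-y|^2.\tag{A.1}$$

Convexity gives the bound $|x-y|^2/2$, which suffices if $|x|\ge1$. The density of $M_x$ relative to $N(0,I)$ is $L_x(z)=e^{-|x|^2/2}\cosh\langle x,z\rangle$. It satisfies $L_x\ge e^{-|x|^2/2}$ and $\mathbb E L_xL_y=\cosh\langle x,y\rangle$. For $|x|\le1$, it follows that

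$$\chi^2(M_y,M_x)\le2e^{1/2}\big(\cosh|x|^2-\cosh\langle x,y\rangle\big)\le e^{1/2}\sinh(|x|^2)\,|x-y|^2.$$

Since $\mathrm{KL}\le\chi^2$ and $e^{1/2}\sinh1<2$, this proves (A.1).

Now decompose $\mathbb L^2$ into orthogonal finite-dimensional subspaces $V_k$ invariant under $\tau_g$. Let $f_k$ be the components of $f$, and multiply them by independent uniform signs. The data in different $V_k$ are then independent. Apply (A.1) with $x=\epsilon^{-1}(f_k,\dots,f_k)$ and $y=\epsilon^{-1}(f_k,\tau_gf_k,f_k,\dots,f_k)$ to get

$$\mathrm{KL}(Q_g,Q_e)\le2\sum_k\min\Big(1,\frac{J\|f_k\|^2}{\epsilon^2}\Big)\frac{\|\tau_gf_k-f_k\|^2}{\epsilon^2}.\tag{A.2}$$

It remains to choose the subspaces. Write $H_\pi=\mathbb R^{N_\pi}\otimes V$ with $V$ irreducible, and regard $P_\pi f$ as a matrix $M$ with $N_\pi$ rows. There is an orthonormal basis $(w_k)$ in which $MM^T$ has constant diagonal. Indeed, by continuity some unit vector gives the quadratic form its average value, and one continues in the orthogonal complement.

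The subspaces $w_k\otimes V$ are $G$-invariant, and each carries energy $a_\pi/N_\pi$. By Lemma 2.2 the randomized template belongs to $[f]$. For $g=\exp(X/R)$,

$$\|\tau_gf_k-f_k\|^2\le4\min(1,\ell_\pi^2/R^2)\|f_k\|^2.$$

Substitute in (A.2) and use $N_\pi\ge d_\pi/2$. □

The remaining proofs use the weighted cost

$$F(\ell,R)=\ell^{2s}E(\ell,R)=\ell^\alpha\max\{1,\ R/\ell,\ R^2/\ell^{1+\beta}\},\qquad\ell\ge1.$$

**Lemma A.1** *Let $\theta>0$ and $\psi_\ell(R)=R^\theta/F(\ell,R)$. Then $\psi_\ell\le1$. Uniformly in $\ell\ge1$, the sum $\sum_q\psi_\ell(2^q)$ is bounded in the non-critical case, and $\sum_k\max_{\beta^k\le q<\beta^{k+1}}\psi_\ell(2^q)$ is bounded in the critical case.*

*Proof* On $(0,\ell]$, $[\ell,\ell^\beta]$ and $[\ell^\beta,\infty)$, the function $\psi_\ell$ is a multiple of a power of $R$. The exponents are $\theta>0$, $\theta-1$ and $\theta-2<0$. The values at the breakpoints are $\ell^{\theta-\alpha}$ and $\ell^{\beta\theta-\alpha-\beta+1}$, both at most one. Hence $\psi_\ell\le1$.

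In the non-critical case, either the middle exponent is nonzero or the middle interval is a point. The sum is then bounded by three geometric series. In the critical case, $[\log_2\ell,\beta\log_2\ell]$ meets at most two blocks, and the integers $q$ outside this interval contribute at most $4$. □

*Proof of Proposition 3.2* **The case $\theta>0$.** Suppose that an estimator has error at most $\delta$ with probability at least $3/4$, uniformly over $[f]\times\mathcal A_0$. Put $R=1/(3\delta)$. For small $\delta$, the point $\exp(X/R)$ is at distance $3\delta$ from $e$. The two laws in (3.1) are then at total variation distance at least $1/2$, and Pinsker's inequality gives $\mathrm{KL}\ge1/2$.

Put $y_\pi=a_\pi/(\epsilon^2E(\ell_\pi,R))$ and $S=\sum_\pi y_\pi$. By Lemma 2.1(i), the term of index $\pi$ in (3.1) is at most $Cy_\pi$ if the maximum defining $E$ is $x^2$, and at most $Cy_\pi^2$ otherwise. Thus

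$$\tfrac12\le C(S+S^2),\qquad\text{so that }S\ge c.\tag{A.3}$$

If $r$ is attained at $f$, this applies with $\epsilon=\epsilon_q$ and $\delta=K2^{-q}$, for some $K\ge1$ and all large $q$. Since $E(\ell,2^q/(3K))\ge E(\ell,2^q)/(3K)^2$, we obtain

$$2^{\theta q}\epsilon_q^2\le C\sum_\pi\ell_\pi^{2s}a_\pi\,\psi_{\ell_\pi}(2^q).$$

As $f\in\mathcal F_s$, the series $\sum_\pi\ell_\pi^{2s}a_\pi$ converges. Lemma A.1 gives $T(m,s)$.

With $f$ known, the divergence equals $\|\tau_{\exp(X/R)}f-f\|^2/(2\epsilon^2)$. This is at most $2S$, where $S$ is computed with $m=0$. The same argument gives $T(0,s)$ for $s>0$.

**The case $\theta=0$.** It suffices to treat a known $f$. We adapt the proof of the Gaussian broadcast converse by mean squared errors [10]. We use the following identity from [9]: if $\xi$ is a square integrable random vector, $N$ is an independent standard Gaussian vector and $Z_t=\sqrt t\,\xi+N$, then the mutual information is

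$$I(\xi;Z_t)=\frac12\int_0^t\mathbb E\|\xi-\mathbb E(\xi\mid Z_u)\|^2du.$$

Choose $K$ so that the error is at most $Kr(\epsilon)$ with probability at least $3/4$ for small $\epsilon$. Choose $q_0$ with $K2^{-q_0}<1/3$. Let $\eta_{k_0},\dots,\eta_{k_1}$ be independent uniform bits, with $k_0$ large and fixed. Take

$$h_2=\exp\Big(\sum_k\eta_k4^{-k}X\Big),\qquad\xi=\tau_{h_2}f,$$

and let the other shifts be $e$. The vector $\xi$ lies in a finite-dimensional space, and the experiment is equivalent to observing $Z_{\epsilon^{-2}}$.

Strings that first differ at position $k$ give shifts at distance at least $\frac234^{-k}$. At $t_k=\epsilon_{2k+q_0}^{-2}$, rounding the estimate to the nearest possible shift therefore recovers $\eta_k$ with probability at least $3/4$. By Fano's inequality, $I(\eta_k;Z_{t_k}\mid\eta_{<k})\ge c$.

Let $\mu_k(t)=\mathbb E\|\xi-\mathbb E(\xi\mid Z_t,\eta_{\le k})\|^2$. This is nonincreasing in $t$ and at most $\|f\|^2$. The chain rule and the identity above give

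$$\frac{2c}{t_k}\le\int_0^1[\mu_{k-1}(ut_k)-\mu_k(ut_k)]\,du\le\int_0^1[\mu_{k-1}(ut_{k-1})-\mu_k(ut_k)]\,du.$$

The right side telescopes. Letting $k_1\to\infty$ yields $\sum_k\epsilon_{2k+q_0}^2<\infty$. Since $\epsilon_q$ decreases, $T(0,0)$ follows. □

*Proof of Proposition 3.3* Suppose that the bound fails for a small constant $c_0$, and take $\delta=c_0J^{-1/m}\epsilon^\gamma$ in the argument leading to (A.3). Put $\ell'_\pi=J^{-1/m}\ell_\pi$ and $R'=J^{-1/m}R=\epsilon^{-\gamma}/(3c_0)\ge1$. Then $\ell_\pi/R=\ell'_\pi/R'$ and $J/d_\pi\le C(\ell'_\pi)^{-m}$. Hence (A.3) holds, with constants independent of $J$, for

$$S=\epsilon^{-2}\sum_\pi a_\pi/E(\ell'_\pi,R').$$

But $E(\ell',R')\ge(R')^\theta$ for all $\ell'>0$. For $\ell'\ge1$ this is Lemma A.1 with $s=0$, and for $\ell'<1$ one has $E\ge(R')^2$. Thus $S\le(3c_0)^\theta$, which contradicts (A.3) when $c_0$ is small. □

*Proof of Lemma 4.1* Consider the seminorm $|x|_*^2=\sum_j\|x_j-\bar x\|^2$, and put $\eta^2=\epsilon^2\sum_j\|PW_j\|^2$. For any candidate shifts, the transformed noise has seminorm at most $\eta$. The criterion is therefore at most $\eta^2$ at $h$, and hence at $\hat h$. By the triangle inequality, the vectors $x_j=\tau_{\hat h_j}^{-1}\tau_{h_j}Pf$ satisfy $|x|_*\le2\eta$. Since $x_1=Pf$ and $\|x_1-x_j\|^2\le2|x|_*^2$, (4.1) follows.

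If the stabilizer is trivial, $g\mapsto\tau_gPf$ is an injective immersion of a compact manifold. Thus $\|\tau_gPf-Pf\|\ge c\,\mathrm{dist}(g,e)$, which gives the last assertion. □

*Proof of Proposition 4.1* Write $P_VY_1=v+\epsilon z$ and $\tau_{h_j}^{-1}P_VY_j=v+\epsilon z'$, with $z,z'$ independent standard Gaussian vectors. A point $g$ of the ball can be written $h_j\exp(-u)$, where $|u|=\mathrm{dist}(g,h_j)\le2\kappa/\ell$. Then

$$\Xi(g)=\max_k|\langle v+\epsilon z,\ B_ke^{D_u}(v+\epsilon z')\rangle|.$$

Antisymmetry gives $\langle v,B_kv\rangle=0$ and $\|e^{D_u}-I-D_u\|\le\|D_u\|^2/2$. By the choice of $\kappa$,

$$\max_k|\langle v,B_ke^{D_u}v\rangle|\ge\frac{a\ell|u|}A-\frac{A^4a\ell^2|u|^2}2\ge\frac{a\ell|u|}{2A}.\tag{A.4}$$

For an operator $M$, the noise term is $N(M)=\epsilon\langle z,Mv\rangle+\epsilon\langle v,Mz'\rangle+\epsilon^2\langle z,Mz'\rangle$. Its three parts are uncorrelated, so

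$$\mathbb EN(M)^2\le\|M\|^2\big(2\epsilon^2\|v\|^2+\epsilon^4\operatorname{rank}M\big).$$

Let $Z=\max_k\sup_{|u|\le1/\ell}|N(B_ke^{D_u})|$, and let $D_1,\dots,D_p$ correspond to an orthonormal basis of $\mathcal G$. Expanding the exponential gives

$$Z\le\sum_k\sum_{n\ge0}\frac{\ell^{-n}}{n!}\sum_{i_1,\dots,i_n}|N(B_kD_{i_1}\cdots D_{i_n})|.$$

Each operator here has norm at most $A(A\ell)^n$ and rank at most $A\ell^m$. By Minkowski's inequality, $\mathbb EZ^2\le C(\epsilon^2a+\epsilon^4\ell^m)$.

A minimizer $\hat g$ satisfies $\Xi(\hat g)\le\Xi(h_j)\le Z$. By (A.4), $\mathrm{dist}(\hat g,h_j)\le4AZ/(a\ell)$, whichever ball is used. With $y=\epsilon^2E(\ell,R)/a$, Markov's inequality gives

$$\mathbb P\Big(\frac{4AZ}{a\ell}>\frac1R\Big)\le C\frac{R^2}{\ell^2}\Big(\frac{\epsilon^2}a+\frac{\epsilon^4\ell^m}{a^2}\Big)\le C(y+y^2).$$

A probability is at most one, so the bound may be replaced by $Cy$. If $Y_1$ is replaced by $f$, then $z=0$ and the term involving the rank is absent. □

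*Proof of Proposition 4.2* Write $k=k(q)$. Put $R_i=\ell_{i+1}/\kappa$ for $i<k$, and $R_k=2^q$. We first show that

$$F(\ell_i,R_i)\le C\,2^{\theta q}\,2^{-\theta(k-i)},\qquad i\le k.\tag{A.5}$$

In the non-critical case, $F(\ell_k,2^q)\asymp2^{\theta q}$. Indeed, either $2^q=\ell_k$ and $\theta=\alpha$, or $2^q\asymp\ell_k^\beta$ and $\beta\theta=\alpha+\beta-1$. For $i<k$,

$$F(\ell_i,R_i)\le C\ell_i^\alpha=C2^{-\alpha(k-i)}\ell_k^\alpha\le C2^{-\theta(k-i)}F(\ell_k,2^q).$$

In the critical case, $\theta=1$ and $F(\ell,R)=\max(\ell,R,R^2/\ell^\beta)$. Since $\ell_k\le2^q\le\ell_k^\beta$, we have $F(\ell_k,2^q)=2^q$. Moreover $\ell_{i+1}\le2\ell_i^\beta$, and $\ell_{i+1}\ge2\ell_i$ for large $i$. Hence $F(\ell_i,R_i)\le C\ell_{i+1}\le C2^{-(k-i)}\ell_k$ for $i<k$. This proves (A.5).

Let $c_k=\max\{2^{\theta q}\epsilon_q^2:k(q)=k\}$, with $\max\emptyset=0$. By $T(m,s)$ these numbers are summable. Choose positive $w_k\to\infty$ with $\sum_kw_kc_k<\infty$, and define

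$$a_i=\ell_i^{-2s}\sum_{k\ge i}2^{-\theta(k-i)/2}w_kc_k.$$

Then $\sum_i\ell_i^{2s}a_i<\infty$.

As $\epsilon\to0$ we have $i_0\to\infty$, so $f$ eventually responds to every probe used. By Lemma 4.1, the initial error is at most $\kappa\epsilon^{1/2}\le\kappa/\ell_{i_0}$ with probability tending to one. Apply Proposition 4.1 to probe $i$ with $R=R_i$. By (A.5), the exceptional events have total probability at most

$$CJ\sum_{i=i_0}^{k}\frac{\epsilon_q^2F(\ell_i,R_i)}{\ell_i^{2s}a_i}\le\frac{CJ}{w_k}\sum_{i\le k}2^{-\theta(k-i)/2}\longrightarrow0.$$

Outside these events, each step places $h_j$ in the ball used at the next step. The final error is at most $2^{-q}\le2r(\epsilon)$. All bounds are uniform in $h$. □

*Proof of Proposition 4.3* **The case $\theta>0$.** Let $f_0$ be the character of a faithful real representation. It attains its maximum only at $e$, so its stabilizer is trivial. Let $P_0$ project onto a finite sum of the $H_\pi$ containing $f_0$.

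For large $i$ and $1\le k\le p$, choose a positive integer multiple $\lambda_{ik}$ of $\omega_k$ with

$$\ell_i\Big(1+\frac{k-1}p\Big)\le|\lambda_{ik}|<\ell_i\Big(1+\frac kp\Big).$$

These norms are distinct and large. The corresponding spaces $H_{ik}$ are therefore orthogonal to each other and to the range of $P_0$.

Fix $i,k$, and write $\lambda=\lambda_{ik}=\lambda_\pi$. Let $\Pi_{ik}$ project onto the eigenspace of $-D_{X_k}^2$ in $H_{ik}$ with eigenvalue $|\lambda|^2$. To find its rank, conjugate so that $X_k=\lambda/|\lambda|$. Every weight $\mu$ of $\pi$ or $\bar\pi$ has $|\mu|\le|\lambda|$. Hence $|\langle\mu,X_k\rangle|=|\lambda|$ only for $\mu=\pm\lambda$. Weights of maximal norm have multiplicity one, so

$$1\le\operatorname{rank}\Pi_{ik}\le4d_\pi\le C\ell_i^m.$$

Choose a unit vector $v_{ik}$ in the range of $\Pi_{ik}$. The quadratic form $u\mapsto|\lambda|^2|u|^2-\|D_uv_{ik}\|^2$ is nonnegative and vanishes at $X_k$. Therefore

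$$\langle D_{X_k}v_{ik},D_uv_{ik}\rangle=|\lambda|^2\langle X_k,u\rangle\quad\text{for all }u.\tag{A.6}$$

Define probe $i$ by $V_i=\bigoplus_kH_{ik}$ and $B_k=-|\lambda_{ik}|^{-1}D_{X_k}\Pi_{ik}$. These operators are antisymmetric and have norm one. With the $a_i$ of Proposition 4.2, put

$$f=f_0+\sum_i\sqrt{a_i}\sum_kv_{ik}\in\mathcal F_s.$$

For $v=P_{V_i}f$ we have $\|v\|^2=pa_i$, and (A.6) gives $\langle v,B_kD_uv\rangle=a_i|\lambda_{ik}|\langle X_k,u\rangle$. Since the $X_k$ form a basis, $f$ responds with energy $a_i$, for a constant $A$ independent of $i$. Proposition 4.2 applies.

On $H_{ik}$, the linear span of the $\tau_g$ is a finite-dimensional algebra. It contains $D_{X_k}$, and hence $B_k$, which is a polynomial in $D_{X_k}$. The estimator is thus a correlation estimator, and by Lemma 2.2 its guarantee is uniform over $[f]$.

For a known template and $s>0$, use the same construction with the frequencies and energies for $m=0$, and the last assertion of Proposition 4.1.

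**The torus with $s=0$.** Put $\delta_i=2^{-2^{i+1}}$ and, for large $i$,

$$a_i=M2^i\epsilon_{2^i}^2+2^{-i},$$

where $M$ is a large constant. Cauchy's condensation test and $T(0,0)$ give $\sum_ia_i<\infty$. For $\epsilon_{q+1}<\epsilon\le\epsilon_q$, choose $i$ with $2^i\le q<2^{i+1}$. Then $a_i\ge M2^i\epsilon^2$ and $\delta_i\le r(\epsilon)$.

Identify $G$ with $(\mathbb R/\mathbb Z)^p$. We need $N\le C2^i$ frequencies $n_1,\dots,n_N$ such that

$$\varphi_i(x)=\frac1N\sum_{t=1}^N\cos(2\pi n_t\cdot x)\le\frac12\quad\text{whenever }\mathrm{dist}(x,0)\ge\delta_i.$$

As in [2], we choose them at random. Take them independent and uniform in $\{1,\dots,L\}^p$, with $L=\lceil C/\delta_i\rceil$. For each such $x$, a geometric sum gives $|\mathbb E\varphi_i(x)|\le1/8$. Hoeffding's inequality then gives $\mathbb P(\varphi_i(x)>1/4)\le e^{-N/128}$. Since $\varphi_i$ is $CL$-Lipschitz, a union bound over a net of $(CL)^p$ points shows that $N=O(\log L)$ suffices.

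Write $\sum_ia_i\varphi_i(x)=\sum_nb_n\cos(2\pi n\cdot x)$ and set $f(x)=\sum_n\sqrt{2b_n}\cos(2\pi n\cdot x)$. Let $P$ project onto the frequencies $\pm n_t$ of $\varphi_i$. For $\mathrm{dist}(x,0)\ge\delta_i$,

$$\|\tau_xPf-Pf\|^2\ge2a_i(1-\varphi_i(x))\ge a_i.$$

The rank of $P$ is $O(2^i)$, so the right side of (4.1) is at most $C2^i\epsilon^2$ with probability tending to one. For $M>C$, the minimizer of (2.1) therefore has error less than $\delta_i$. Lemma 2.2 again gives uniformity over $[f]$.

**A known template with $s=0$.** We use pulse-position modulation, with the same $\delta_i$, $a_i$ and choice of $i$. Let $\chi_i$ be the indicator of the ball of radius $\delta_i$ about $e$, normalized in $\mathbb L^2$. For $k\le i$ one has $\langle\chi_i,\chi_k\rangle\le C(\delta_i/\delta_k)^{p/2}\le C2^{-(i-k)}$. Hence $f=\sum_i\sqrt{a_i}\chi_i$ belongs to $\mathbb L^2(G)$.

Maximize $\langle Y_j,\tau_g\chi_i\rangle$ over a $\delta_i/2$-net of cardinality $O(\delta_i^{-p})$. At a net point nearest to $h_j$, the mean is at least $c\sqrt{a_i}$. If $\mathrm{dist}(g,h_j)>2\delta_i$, only the terms $k<i$ contribute, and the mean is $O(\delta_{i-1}^{p/2})=o(\sqrt{a_i})$. With probability tending to one, the noise is bounded over the whole net by $C\epsilon2^{i/2}\le C\sqrt{a_i/M}$. For large $M$, the error is then at most $2\delta_i$. □

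*Proof of Theorem 6.1* Let the coordinate rotations be an orthonormal basis of $\mathfrak{so}(n+1)$, with associated operators $D_1,\dots,D_p$. On $H_\ell$ one has $\|D_u\|\le\ell|u|$ and $-\sum_kD_k^2=\ell(\ell+n-1)I$. Put $m=n-1$, so that $\theta>0$.

**Necessity.** Let $X$ be a coordinate rotation. Split each $H_\ell$, $\ell\ge1$, into orthogonal lines and planes invariant under $\exp(\mathbb RX)$. The components $f_k$ of $P_\ell f$ satisfy

$$\mathbb E\sum_k\|f_k\|^2=\sigma_\ell^2,\qquad\mathbb E\sum_k\|f_k\|^4\le4\sigma_\ell^4/d_\ell.$$

Independent sign changes preserve the law of $f$. Apply (A.2) conditionally on $f$ and average, using the joint convexity of the divergence. This gives (3.1) with constant $32$ and with $(\ell,\sigma_\ell^2,d_\ell)$ in place of $(\ell_\pi,a_\pi,d_\pi)$. Since $d_\ell\ge c\ell^m$, the proof of Proposition 3.2 yields $T(m,s)$.

**Sufficiency.** The proofs of Lemma 4.1 and of Propositions 4.1 and 4.2 use only that $\tau$ is an orthogonal representation, so they apply on the sphere. Take $\sigma_1=\sigma_2=1$, $\sigma_{\ell_i}^2=a_i$ for large $i$, and all other $\sigma_\ell$ zero.

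Let $P_0$ project onto $H_1\oplus H_2$. Almost surely, the quadratic part of $P_0f$ has distinct eigenvalues, and its linear part has no zero coordinate in the corresponding eigenbasis. The stabilizer of $P_0f$ is then trivial.

For $\ell=\ell_i$, use the probe $V=H_\ell$, $B_k=-D_k/\ell$. Put $v=P_\ell f$ and $\Gamma_{kl}=\langle D_kv,D_lv\rangle$, so that $\langle v,B_kD_uv\rangle=(\Gamma u)_k/\ell$. The form $\mathbb E\Gamma$ is invariant under signed permutations of the coordinates of $\mathbb R^{n+1}$, and is therefore scalar. Its trace is $a_i\ell(\ell+n-1)$. The variance formula for Gaussian quadratic forms gives

$$\operatorname{Var}\Gamma_{kl}\le2a_i^2\ell^4/d_\ell,\qquad\operatorname{Var}\|v\|^2=2a_i^2/d_\ell.$$

Since $\sum_i1/d_{\ell_i}<\infty$, Chebyshev's inequality and the Borel–Cantelli lemma show that, almost surely for all large $i$,

$$\Gamma\ge\frac{a_i\ell_i^2}{2p}I,\qquad\|v\|^2\le2a_i.$$

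Thus $f$ responds with energy $a_i$, with $A$ depending only on $n$. Proposition 4.2 gives the rate for almost every $f$, and dominated convergence gives it under the joint law. □
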